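# A CONVERSE TO THE SUM THEOREM FOR MONOTONE OPERATORS AND SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine exactly when the domains of finitely many maximal monotone operators on a reflexive Banach space force the sum to be maximal monotone, whichever maximal monotone operators with those domains are chosen. For two domains with more than one common point, this happens if and only if the $\chi$ constraint qualification of Simons holds. For domains with exactly one common point, it happens if and only if their normal cones at that point add up to the dual space. The corresponding characterization holds for subdifferentials of proper convex lower semicontinuous functions on an arbitrary Banach space. The main tool is a construction that controls the value of an operator at one point while leaving its domain exactly as it was.

## INTRODUCTION

Let $E$ be a nonzero real Banach space. For $S:E\to 2^{E^*}$, we denote the graph of $S$ by $G(S)$, and we put $D(S):=\{x: Sx\ne\emptyset\}$. Rockafellar [11] proved that the sum of two maximal monotone operators $S_1,S_2$ on a reflexive space is maximal monotone if

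$$D(S_1)\cap\operatorname{int}D(S_2)\ne\emptyset. \tag{0.1}$$

Attouch, Riahi and Théra [2] showed that it is enough that

$$\bigcup_{\lambda>0}\lambda[D(S_1)-D(S_2)]\quad\text{is a closed subspace of }E. \tag{0.2}$$

This is the analogue of the condition of Attouch and Brézis [1] for convex functions. Chu [6] gave a condition involving the convex hulls of the domains. Simons [13] then attached to each monotone operator $S$ a convex function $\chi_S$, finite on $\operatorname{co}D(S)$, and proved the sum theorem under the "$\chi$ constraint qualification", a condition on the sets $\operatorname{dom}\chi_{S_i}$. In the addendum [14], he showed that both of these apparently weaker conditions are equivalent to (0.2).

So these attempts to weaken (0.2) all led back to it. We ask whether *any* condition on the domains, of whatever form, can do better.

Let $m\ge2$ and let $D_1,\dots,D_m$ be domains of maximal monotone operators. We say that these sets *force maximality* if $T_1+\dots+T_m$ is maximal monotone whenever each $T_i$ is maximal monotone and $D(T_i)=D_i$. Write $\Delta:=\{(x,\dots,x):x\in E\}\subset E^m$. For $z\in D\subset E$, write

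$$N_D(z):=\{x^*\in E^*:\langle x-z,x^*\rangle\le0\text{ for all }x\in D\}.$$

We shall prove in Theorem 13 that, *if $E$ is reflexive, then $D_1,\dots,D_m$ force maximality if and only if either*

$$\bigcup_{\lambda>0}\lambda[D_1\times\dots\times D_m-\Delta]\quad\text{is a closed subspace of }E^m, \tag{0.3}$$

*or*

$$\text{there exists }z\in\textstyle\bigcap_i D_i\text{ such that }N_{D_1}(z)+\dots+N_{D_m}(z)=E^*. \tag{0.4}$$

The theorem also holds in every Banach space if all the operators concerned are required to be subdifferentials.

For $m=2$, (0.3) is the same as (0.2). Condition (0.4) implies that $\bigcap_iD_i=\{z\}$. Thus the $\chi$ constraint qualification can be improved only when the two domains meet in a single point, and (0.4) is the whole of the improvement. If there are two common points and (0.3) fails, then Theorem 12 gives more: maximality of the sum can be destroyed at any chosen common point, by operators with the same domains that approximate the given ones.

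The closest earlier result that we know is due to Ernst and Théra [8]. They proved that, in Banach spaces, the interiority condition of Moreau, Rockafellar and Robinson is in a suitable sense necessary for the subdifferential sum formula. That result concerns convex functions and their effective domains. Here the operators need not be subdifferentials, and the sets $D(T_i)$ themselves are prescribed. There are also closedness conditions that are weaker than the interiority conditions; see Burachik and Jeyakumar [5] and Boţ, Grad and Wanka [4]. These are stated in terms of conjugate functions, and so use more information than the domains contain.

The difficulty is to find enough operators with a prescribed domain. That domain need not be convex or closed, and may have empty relative interior, so all that we have to work with is one operator that realizes it. Theorem 8 overcomes this. We cut the given operator into bounded pieces, alter each piece on a small ball, and add the pieces with summable weights. Lemma 11 shows that the failure of (0.3) supplies the functionals to be placed on the small balls. The two results are combined in Theorem 12.

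Some of the ingredients are familiar. Approximation of a monotone operator by operators with bounded range goes back at least to Fitzpatrick and Phelps [9]. An unattained supremum over an unbounded convex subset of the dual is also the mechanism in [8], and the choice of indices in Theorem 12 is a gliding hump argument. Like [13], this paper needs neither a renorming nor a fixed-point theorem.

## THE SUFFICIENT CONDITIONS

The two versions of our results have almost identical proofs, so we treat them together. The duality map $\partial(\frac12\|\cdot\|^2)$ is denoted by $J$, and $t^+:=\max\{t,0\}$.

**Definition 1.** We fix one of the following two settings for the rest of the paper.

- **(R)** $E$ is reflexive, and *admissible* means maximal monotone.
- **(S)** $E$ is any Banach space, and *admissible* means equal to $\partial f$ for some proper convex lower semicontinuous $f$.

We use the same setting on $E^m$, which is given the maximum norm. If $S$ is admissible, we put $K(S):=\operatorname{dom}\chi_S$ in (R), and $K(S):=\operatorname{dom}f$ in (S).

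Admissible operators are maximal monotone; in (S) this is Rockafellar's theorem [12]. They remain admissible under translations in $E$ and $E^*$, multiplication by positive numbers, addition of $J$, and the formation of finite products. In (R), the last two statements follow from [13, Corollary 20 and Lemma 16].

We recall from [13, Definition 8] that

$$\chi_S(x):=\sup\frac{\sum_j a_j\langle x-s_j,s_j^*\rangle}{1+\|\sum_j a_js_j\|},$$

where the supremum is over all finite families $(s_j,s_j^*)\in G(S)$ and $a_j\ge0$ with $\sum_ja_j=1$. This function is convex and lower semicontinuous. By the proof of [13, Lemma 9], $\chi_S(s)\le\max\{\langle s,s^*\rangle,\|s^*\|\}$ for $(s,s^*)\in G(S)$. Hence, for every $v\in\operatorname{co}D(S)$, there exists $\beta>0$ such that

$$(s,s^*)\in G(S)\implies\langle v-s,s^*\rangle\le\beta(1+\|s\|). \tag{1.1}$$

Furthermore,

$$K(S)\supset\overline{\operatorname{co}}\{s:(s,s^*)\in B\}\quad\text{for every bounded }B\subset G(S). \tag{1.2}$$

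In (R) this follows from the bound on $\chi_S$. In (S) it follows from $f(s)\le f(s_0)+\langle s-s_0,s^*\rangle$, where $s_0\in\operatorname{dom}f$ is fixed. Finally, translating $S$ in $E$ translates $K(S)$ by the same vector; see [13, Lemma 10].

We write $N_\Delta$ for the subdifferential of the indicator function of $\Delta$. Its value at every point of $\Delta$ is $\Delta^\perp=\{(x_1^*,\dots,x_m^*):\sum_ix_i^*=0\}$. The next lemma is the form in which we use the known sum theorems.

**Lemma 2.** *Let $\mathbf S$ be admissible on $E^m$, let $L$ be a closed subspace containing $\Delta\cup D(\mathbf S)$, and suppose that*

$$\bigcup_{\lambda>0}\lambda[(L\cap K(\mathbf S))-\Delta]=L.$$

*Then $\mathbf S+N_\Delta$ is maximal monotone. In particular, $D(\mathbf S)\cap\Delta\neq\emptyset$.*

*Proof.* In (R), the hypothesis implies that $\mathbf S,N_\Delta$ satisfy the $\chi$ constraint qualification [13, Definition 22], with $w=0$ and $F=L$. So [13, Theorem 26] applies.

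In (S), let $\mathbf S=\partial f$. By the Brøndsted–Rockafellar theorem, $\operatorname{dom}f\subset\overline{D(\mathbf S)}\subset L$. So the cone generated by $\operatorname{dom}f-\Delta$ is the closed subspace $L$. The Attouch–Brézis theorem ([1], or [13, Corollary 31]) now shows that $\mathbf S+N_\Delta$ is the subdifferential of the sum of $f$ and the indicator function of $\Delta$. This sum is proper, so its subdifferential is maximal monotone. $\square$

**Theorem 3.** *Let $T_1,\dots,T_m$ be admissible, and let their domains $D_i$ satisfy (0.3) or (0.4). Then $T_1+\dots+T_m$ is maximal monotone.*

*Proof.* Suppose that (0.3) holds. Then the domains have a common point, which we may take to be $0$. Let $L$ be the subspace in (0.3), and let $\mathbf T:=T_1\times\dots\times T_m$. By Lemma 2, $\mathbf T+N_\Delta$ is maximal monotone. If $(x,x^*)$ is monotonically related to $G(\sum_iT_i)$, then $((x,\dots,x),(x^*,0,\dots,0))$ is monotonically related to $G(\mathbf T+N_\Delta)$, and so belongs to it. Adding the dual coordinates gives $x^*\in\sum_iT_ix$.

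Suppose that (0.4) holds. By maximality, $T_iz+N_{D_i}(z)\subset T_iz$. Thus the graph of $\sum_iT_i$ contains the maximal monotone set $\{z\}\times E^*$, and hence equals it. $\square$

## CHANGING AN OPERATOR WITHOUT CHANGING ITS DOMAIN

**Definition 4.** We say that $S$ is *normalized* if $S=S_0+J$, where $S_0$ is admissible and $0\in S_00$. In this case,

$$(s,s^*)\in G(S)\implies\langle s,s^*\rangle\ge\|s\|^2. \tag{4.1}$$

In (S), we can then write $S=\partial f$ with $f(0)=0$ and $f\ge\frac12\|\cdot\|^2$. For $R>0$, put

$$G_R(S):=\{(s,s^*)\in G(S):\|s^*\|\le R\},$$

and let $D_R(S)$ be the projection of $G_R(S)$ into $E$. The sets $D_R(S)$ increase with $R$, contain $0$, and have union $D(S)$. By (4.1), $\|s\|\le R$ for $s\in D_R(S)$.

Our first two lemmas provide the points of $G(S)$ against which the new operator will be tested.

**Lemma 5.** *Let $S$ be normalized, $x\in E$ and $R>0$. Then there exists $(s,s^*)\in G_R(S)$ such that*

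$$\langle x-s,s^*\rangle\ge\tfrac12R\|x-s\|. \tag{5.1}$$

*Proof.* Let $g:=\|\cdot-x\|$. Every $n^*\in\partial g(s)$ satisfies $\|n^*\|\le1$ and $\langle s-x,n^*\rangle=\|s-x\|$.

In (R), apply [13, Theorem 19], with $w=0$ and $w^*=0$, to $S_0$ and the everywhere defined operator $R\,\partial g$. It gives $s$ such that $0\in S_0s+R\,\partial g(s)+Js$. So there exists $n^*\in\partial g(s)$ with $s^*:=-Rn^*\in Ss$, and (5.1) follows.

In (S), the function $f+\frac34Rg$ is bounded below. Ekeland's principle and the sum rule for continuous convex functions (see [10]) give $s$, $n^*\in\partial g(s)$ and $b^*$ with $\|b^*\|\le1$ such that $s^*:=-\frac34Rn^*-\frac14Rb^*\in\partial f(s)$. Again $\|s^*\|\le R$, and (5.1) holds. $\square$

**Lemma 6.** *Let $S$ be normalized, let $v$ and $\beta$ satisfy (1.1), and let $0<t\le\min\{1/2,1/(4\beta)\}$. If $(s,s^*)\in G_R(S)$ satisfies (5.1) with $x:=tv$, then*

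$$\|s/t-v\|\le4\beta/R\quad\text{and}\quad\langle s,s^*\rangle\le4\beta t.$$

*Proof.* Since $x-s=t(v-s)-(1-t)s$, it follows from (1.1), (4.1) and (5.1) that

$$\tfrac12R\|tv-s\|+\tfrac12\langle s,s^*\rangle\le t\beta(1+\|s\|). \tag{6.1}$$

In particular, $2\|s\|^2\le1+\|s\|$, so $\|s\|\le1$. The right side of (6.1) is therefore at most $2t\beta$. $\square$

We now construct one bounded piece.

**Lemma 7.** *Let $S$ be normalized, $c>0$ and $0<\rho\le1\le R$. Put $\delta:=\rho^2/(4R)$. Suppose that $w^*\in E^*$ and*

$$s\in D_R(S)\implies\langle s,w^*\rangle\le c\rho^2/4. \tag{7.1}$$

*Then there is a monotone operator $U$, cyclically monotone in (S), with the following properties.*

(a) *$D(U)=E$, and all values of $U$ lie in the closed ball with center $0$ and radius $cR+\|w^*\|$.*

(b) *If $(s,s^*)\in G_R(S)$ and $\|s\|\ge\rho$, then $cs^*\in Us$.*

(c) *Let $\|x\|\le\delta$. Then $w^*\in Ux$ if $\langle x,w^*\rangle\ge0$, and $0\in Ux$ if $\langle x,w^*\rangle\le0$.*

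*Proof.* In (R), let $M$ be the set of all the pairs that (b) and (c) require to lie in $G(U)$. The pairs coming from (b) form a monotone set. So do those coming from (c), since they lie in the graph of the subdifferential of $\langle\cdot,w^*\rangle^+$. If $(s,cs^*)$ is of the first kind and $(x,x^*)$ is of the second, then $\langle x,x^*\rangle\ge0$. Hence, by (4.1) and (7.1),

$$\langle s-x,cs^*-x^*\rangle\ge c\rho^2-c\rho^2/4-c\delta R>0.$$

Thus $M$ is monotone. Let $B$ be the ball in (a), and let $G(U)$ be maximal among the monotone subsets of $E\times B$ that contain $M$. The Debrunner–Flor theorem [7] states that, for any monotone subset of $E\times B$ and any $x\in E$, some pair $(x,x^*)$ with $x^*\in B$ is monotonically related to that subset. (This case also follows from [13, Lemma 7 and Theorem 14].) Consequently $D(U)=E$.

In (S), put

$$f_R(x):=\sup_{(s,s^*)\in G_R(S)}[f(s)+\langle x-s,s^*\rangle],\qquad \varphi:=\max\{\langle\cdot,w^*\rangle^+,\ cf_R-c\rho^2/4\}.$$

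Then $0\le f_R\le R\|\cdot\|$, and $\varphi$ is convex and Lipschitz with constant $cR+\|w^*\|$. So $U:=\partial\varphi$ satisfies (a). If $(s,s^*)$ is as in (b), then $f_R(s)=f(s)\ge\rho^2/2$ and $s^*\in\partial f_R(s)$. By (7.1), the second term attains the maximum at $s$, which gives (b). If $\|x\|\le\delta$, then $f_R(x)\le\rho^2/4$. So the first term attains the maximum at $x$, which gives (c). $\square$

The following theorem is our main tool. It is valid for every $m\ge1$.

**Theorem 8.** *Let $S_1,\dots,S_m$ be normalized, let $0<\rho\le1\le R$, and let $I_0$ be an infinite set of positive integers. Let $w^*_{i,n}\in E^*$, and suppose that, for all $i$ and all $r>0$,*

$$\sup_{s\in D_r(S_i)}\langle s,w^*_{i,n}\rangle\to0\quad\text{as }n\to\infty. \tag{8.1}$$

*Then there exist an infinite set $I\subset I_0$ and admissible operators $T_1,\dots,T_m$ such that, for each $i$:*

(a) *$D(T_i)=D(S_i)$.*

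(b) *$T_i0$ contains $N_{D(S_i)}(0)$, and contains $\sum_{n\in F}w^*_{i,n}$ for every finite $F\subset I$.*

(c) *If $p^*\in T_i0$ and $v\in\operatorname{co}D(S_i)$, then*

$$\langle v,p^*\rangle\le\sum_{n\in I}\langle v,w^*_{i,n}\rangle^+<\infty.$$

(d) *If $(s,s^*)\in G_R(S_i)$ and $\|s\|\ge\rho$, then $s^*\in T_is$.*

*Proof.* Put $c_k:=2^{-k}$, $R_1:=R$, $\rho_1:=\rho$ and $M_0:=0$. Once $R_k$ and $\rho_k$ are known, use (8.1) to choose $n_k\in I_0$, larger than the earlier choices, such that

$$\langle s,w^*_{i,n_k}\rangle\le c_k\rho_k^2/4\quad\text{for all }i\text{ and all }s\in D_{R_k}(S_i). \tag{8.2}$$

Then define

$$M_k:=M_{k-1}+c_kR_k+\max_i\|w^*_{i,n_k}\|,\qquad \delta_k:=\frac{\rho_k^2}{4R_k},$$

$$R_{k+1}:=(k+1)2^{k+1}(M_k+1),\qquad \rho_{k+1}:=\frac{\delta_k}4.$$

The numbers $R_k$ increase to $\infty$, while $\rho_k$ and $\delta_k$ decrease to $0$. Also,

$$c_kR_k-M_{k-1}\to\infty\quad\text{and}\quad M_{k-1}/R_k\to0. \tag{8.3}$$

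Let $I:=\{n_k:k\ge1\}$. From now on we fix $i$, and write $S:=S_i$, $D:=D(S_i)$ and $w_k^*:=w^*_{i,n_k}$.

Let $U_k$ be the operator given by Lemma 7 for the data $c_k,\rho_k,R_k,w_k^*$. Let $V$ be the operator whose graph consists of all the pairs

$$\Big(s,\ n^*+\sum_{k\ge1}y_k^*\Big),\qquad s\in D,\quad n^*\in N_D(s),\quad y_k^*\in U_ks,\quad\sum_k\|y_k^*\|<\infty.$$

Then $V$ is monotone, and it is cyclically monotone in (S). Since $\sum_{l\ge k}c_l=2c_k$, Lemma 7(b) shows that, for every $k$,

$$(s,s^*)\in G_{R_k}(S)\text{ and }\|s\|\ge\rho_k\implies\sum_{l<k}U_ls+2c_ks^*\subset Vs. \tag{8.4}$$

By Lemma 7(c), $U_k0$ contains both $0$ and $w_k^*$. Together with (8.4), this shows that $D(V)=D$.

Let $T=T_i$ be an admissible extension of $V$. In (R) one exists by Zorn's lemma. In (S) one exists because every cyclically monotone operator with nonempty graph is contained in a subdifferential; see [10] or [12]. Statement (b) is now clear, and (d) is the case $k=1$ of (8.4).

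We next prove (a). We know that $D\subset D(T)$. Suppose that $(x,p^*)\in G(T)$ and $x\notin D$. For each $k$, Lemma 5 gives $(s_k,s_k^*)\in G_{R_k}(S)$ such that

$$\langle x-s_k,s_k^*\rangle\ge\tfrac12R_k\|x-s_k\|>0. \tag{8.5}$$

If $\|s_k\|\ge\rho_k$, then (8.4) and Lemma 7(a) give $z_k^*$ with $\|z_k^*\|\le M_{k-1}$ and $z_k^*+2c_ks_k^*\in Ts_k$. In that case,

$$0\le\langle x-s_k,\ p^*-z_k^*-2c_ks_k^*\rangle\le\|x-s_k\|\,(\|p^*\|+M_{k-1}-c_kR_k).$$

By (8.3), this is impossible for large $k$. Hence $\|s_k\|<\rho_k$ for all large $k$, and so $s_k\to0$.

Let $n^*$ be a weak\* cluster point of the bounded sequence $(s_k^*/R_k)$. From (8.5), $\langle x,n^*\rangle\ge\|x\|/2>0$. On the other hand, if $(v,v^*)\in G(S)$, then $\langle v-s_k,s_k^*\rangle\le\langle v-s_k,v^*\rangle$. Dividing by $R_k$ and passing to the limit, we obtain $\langle v,n^*\rangle\le0$. Thus $n^*\in N_D(0)$, and (b) gives $\lambda n^*\in T0$ for all $\lambda>0$. But then $\langle x,p^*-\lambda n^*\rangle\ge0$ for all $\lambda>0$, which is a contradiction. This proves (a).

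It remains to prove (c). Let $p^*\in T0$ and $v\in\operatorname{co}D$, where we may suppose that $v\ne0$. Since $v\in\operatorname{co}D_{R_k}(S)$ for all large $k$, the series in (c) converges by (8.2).

Choose $\beta$ as in (1.1). Let $k$ be large, put $t:=\delta_{k-1}/(2\|v\|)$, and apply Lemma 5 to $tv$ and $R_k$. By Lemma 6, the resulting pair $(s,s^*)\in G_{R_k}(S)$ satisfies

$$\|s/t-v\|\le4\beta/R_k\le\|v\|/2\quad\text{and}\quad\langle s,s^*\rangle\le4\beta t. \tag{8.6}$$

It follows that $\rho_k=\delta_{k-1}/4\le\|s\|\le\delta_{k-1}$. So (8.4) applies to $s$, and Lemma 7(c) applies to $U_ls$ for every $l<k$. Hence

$$\sum\{w_l^*:l<k,\ \langle s,w_l^*\rangle\ge0\}+2c_ks^*\in Ts.$$

Comparing this element with $p^*\in T0$, we have

$$\langle s,p^*\rangle\le\sum_{l<k}\langle s,w_l^*\rangle^++2c_k\langle s,s^*\rangle.$$

We divide by $t$ and use (8.6) to obtain

$$\langle v,p^*\rangle\le\sum_{l<k}\langle v,w_l^*\rangle^++\frac{4\beta}{R_k}(\|p^*\|+M_{k-1})+8\beta c_k.$$

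By (8.3), the last two terms tend to $0$ as $k\to\infty$. This proves (c). $\square$

As we saw in the proof of Theorem 3, every nonempty value of a maximal monotone operator contains a translate of the normal cone to the domain. Theorem 8 shows that this lower bound can be attained at any given point.

**Corollary 9.** *If $S$ is admissible and $z\in D(S)$, then there is an admissible $T$ with $D(T)=D(S)$ and $Tz=N_{D(S)}(z)$.*

*Proof.* By translation, we may suppose that $z=0$. Choose $z^*\in S0$, and apply Theorem 8 to $S-z^*+J$, with all the functionals $w^*_{1,n}$ equal to $0$. The result follows from (a), (b) and (c). $\square$

**Remark 10.** The upper bound in Theorem 8(c) contains no contribution from the original value $S_i0$, and this is the reason for taking the operator apart. That value may be very large. For example, if $S$ is the subdifferential of the $\ell^1$-norm on $\ell^2$, then $S0$ consists of all the elements of $\ell^2$ of supremum norm at most $1$. Adding a monotone perturbation could only enlarge it, up to a translation. In our construction, on the other hand, the piece $U_k$ follows $S$ only outside the ball of radius $\rho_k$. These balls shrink to $\{0\}$, so the pieces together still determine the whole domain.

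## WHEN THE CONSTRAINT QUALIFICATION FAILS

In this section, $S_1,\dots,S_m$ are normalized and $D_i:=D(S_i)$. We write

$$\mathbf D:=D_1\times\dots\times D_m\quad\text{and}\quad Q:=\bigcup_{\lambda>0}\lambda[\operatorname{co}\mathbf D-\Delta].$$

The set $Q$ is a convex cone containing $\Delta$.

**Lemma 11.** *Suppose that (0.3) fails. Then, for each $n\ge1$, there exist $\mathbf u_n^*=(u^*_{1,n},\dots,u^*_{m,n})\in\Delta^\perp$ and $\mathbf q_n\in Q$ such that*

$$\|\mathbf q_n\|\le1,\qquad\langle\mathbf q_n,\mathbf u_n^*\rangle\le-n, \tag{11.1}$$

*and*

$$\langle s,u^*_{i,n}\rangle\le n^{-3}\quad\text{for all }i\text{ and all }s\in D_n(S_i). \tag{11.2}$$

*Proof.* Let $L$ be the closed linear span of $Q$.

Suppose first that $\overline Q\ne L$. By separation, there is a functional $\mathbf u^*$ that is nonpositive on $Q$ and does not vanish on $L$. It belongs to $\Delta^\perp$, and it is negative at some $\mathbf q\in Q$ with $\|\mathbf q\|\le1$. Since $0$ lies in every $D_i$, each component $u_i^*$ is nonpositive on $D_i$. So we can take $\mathbf q_n:=\mathbf q$, and take $\mathbf u_n^*$ to be a large positive multiple of $\mathbf u^*$.

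Suppose now that $\overline Q=L$. Fix $n$, and let $X$ be the closed convex hull of $D_n(S_1)\times\dots\times D_n(S_m)$. This is a bounded subset of $L$. We claim that

$$\overline{X+\Delta}\quad\text{is not a neighborhood of }0\text{ in }L. \tag{11.3}$$

Suppose that it is. Both $X$ and $\Delta$ are closed and convex, and $X$ is bounded. So the iteration in the proof of [13, Lemma 1] removes the closure: there exists $\eta>0$ such that $X+\Delta$ contains every $\mathbf v\in L$ with $\|\mathbf v\|<\eta$.

Fix such a $\mathbf v$, and let $\mathbf S\mathbf x:=(S_1\times\dots\times S_m)(\mathbf x+\mathbf v)$. Then $D(\mathbf S)=\mathbf D-\mathbf v\subset L$. By (1.2), $X-\mathbf v\subset L\cap K(\mathbf S)$. Since $(X-\mathbf v)-\Delta$ is a neighborhood of $0$ in $L$, Lemma 2 shows that $\mathbf D-\mathbf v$ meets $\Delta$. In other words, $\mathbf v\in\mathbf D-\Delta$. Thus $\mathbf D-\Delta$ is a neighborhood of $0$ in $L$, and (0.3) holds. This contradiction proves (11.3).

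By (11.3), we can choose $\mathbf z\in L\setminus\overline{X+\Delta}$ with $\|\mathbf z\|\le1/(2n^4)$. Separating and scaling, we find $\mathbf u_n^*$ such that

$$0\le\sup_{X+\Delta}\mathbf u_n^*<\langle\mathbf z,\mathbf u_n^*\rangle=n^{-3}.$$

Then $\mathbf u_n^*\in\Delta^\perp$, and (11.2) follows by considering points of $X$ with at most one nonzero coordinate. The restriction of $\mathbf u_n^*$ to $L$ has norm at least $2n$. Since $Q$ is a dense cone in $L$, there exists $\mathbf q_n\in Q$ satisfying (11.1). $\square$

## THE CONVERSE OF THE SUM THEOREM

The values of a maximal monotone operator are closed. So the sum constructed in the next theorem is not maximal monotone.

**Theorem 12.** *Let $S_1,\dots,S_m$ be admissible. Suppose that their domains $D_i$ have more than one common point and do not satisfy (0.3). Let $z\in\bigcap_iD_i$ and $0<\varepsilon\le1$. Then there are admissible operators $T_i$ with $D(T_i)=D_i$ such that*

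$$T_1z+\dots+T_mz\quad\text{is not norm closed}. \tag{12.1}$$

*Furthermore, they can be chosen so that*

$$(s,s^*)\in G(S_i),\quad\varepsilon\le\|s-z\|\le\frac1\varepsilon,\quad\|s^*\|\le\frac1\varepsilon\implies s^*+\varepsilon J(s-z)\subset T_is. \tag{12.2}$$

*Proof.* Choose $z_i^*\in S_iz$, and define normalized operators by

$$S_i'x:=\varepsilon^{-1}(S_i(x+z)-z_i^*)+Jx.$$

Their domains $D_i':=D_i-z$ also fail (0.3). We shall obtain operators $T_i'$ from Theorem 8, with $\rho:=\varepsilon$ and $R:=\varepsilon^{-1}(\varepsilon^{-1}+\max_i\|z_i^*\|+1)$, and then put

$$T_ix:=\varepsilon T_i'(x-z)+z_i^*.$$

Theorem 8(a) will give $D(T_i)=D_i$, and Theorem 8(d) will give (12.2). So it suffices to choose the functionals in Theorem 8 in such a way that $\sum_iT_i'0$ is not closed.

Let $Q$, $\mathbf u_n^*$ and $\mathbf q_n$ be as in Lemma 11 for the operators $S_i'$. Choose $d\in\bigcap_iD_i'$ with $d\ne0$, and $y^*\in E^*$ with $\langle d,y^*\rangle=1$. Put

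$$w^*_{i,n}:=n^{-2}y^*+u^*_{i,n}.$$

By (11.2) and the boundedness of $D_r(S_i')$, these functionals satisfy (8.1). Since $\mathbf u_n^*\in\Delta^\perp$,

$$\sum_iw^*_{i,n}=mn^{-2}y^*. \tag{12.3}$$

For large $n$, the point $d$ lies in every $D_n(S_j')$, so $\langle d,u^*_{i,n}\rangle=-\sum_{j\ne i}\langle d,u^*_{j,n}\rangle\ge-(m-1)n^{-3}$. Hence, for all large $n$,

$$\langle d,w^*_{i,n}\rangle>0\quad(i=1,\dots,m). \tag{12.4}$$

It also follows from (11.2) that, for each $\mathbf q\in Q$, there is a constant $C$ such that $\langle\mathbf q,\mathbf u_n^*\rangle\le Cn^{-3}$ for all large $n$. We can therefore choose integers $j_1<j_2<\cdots$, all satisfying (12.4), such that

$$j_k\ge2\sum_{l<k}\|\mathbf u^*_{j_l}\|\quad\text{and}\quad\langle\mathbf q_{j_l},\mathbf u^*_{j_k}\rangle\le2^{-k}\ \text{ for }l<k.$$

Apply Theorem 8 with $I_0:=\{j_k:k\ge1\}$, obtaining $I$ and $T_1',\dots,T_m'$. We split the following series into the terms before $j$, the term $j$, and the terms after $j$. By (11.1), this gives

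$$\sum_{n\in I}\langle\mathbf q_j,\mathbf u_n^*\rangle\le\frac j2-j+1\quad\text{for all }j\in I. \tag{12.5}$$

All the series in this proof have summable positive parts, so their sums are well defined in $[-\infty,\infty)$.

Let $a:=\sum_{n\in I}n^{-2}$. By Theorem 8(b) and (12.3), $may^*$ lies in the norm closure of $\sum_iT_i'0$. Suppose, for a contradiction, that

$$may^*=p_1^*+\dots+p_m^*\quad\text{with }p_i^*\in T_i'0.$$

By Theorem 8(c) and (12.4), $\langle d,p_i^*\rangle\le\sum_{n\in I}\langle d,w^*_{i,n}\rangle$ for each $i$. When these inequalities are added, both sides become $ma$. Hence

$$\langle d,p_i^*\rangle=\sum_{n\in I}\langle d,w^*_{i,n}\rangle\quad(i=1,\dots,m). \tag{12.6}$$

This equality allows us to remove the positive parts from Theorem 8(c). Let $v\in\operatorname{co}D_i'$ and $0<\tau<1$. Apply Theorem 8(c) to $(1-\tau)d+\tau v$, subtract $1-\tau$ times (12.6), and divide by $\tau$. The result is

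$$\langle v,p_i^*\rangle\le\sum_{n\in I}\max\Big\{\langle v,w^*_{i,n}\rangle,\ -\frac{1-\tau}{\tau}\langle d,w^*_{i,n}\rangle\Big\}.$$

By (12.4), the $n$th term is at most $\langle v,w^*_{i,n}\rangle^+$, and it decreases to $\langle v,w^*_{i,n}\rangle$ as $\tau\downarrow0$. By monotone convergence,

$$\langle v,p_i^*\rangle\le\sum_{n\in I}\langle v,w^*_{i,n}\rangle=a\langle v,y^*\rangle+\sum_{n\in I}\langle v,u^*_{i,n}\rangle. \tag{12.7}$$

Put $\mathbf p^*:=(p_1^*-ay^*,\dots,p_m^*-ay^*)$, which belongs to $\Delta^\perp$. Adding the inequalities (12.7) over $i$, we find that

$$\langle\mathbf q,\mathbf p^*\rangle\le\sum_{n\in I}\langle\mathbf q,\mathbf u_n^*\rangle$$

for all $\mathbf q\in\prod_i\operatorname{co}D_i'$. Both sides are positively homogeneous in $\mathbf q$ and unchanged by the addition of an element of $\Delta$. So the inequality holds for all $\mathbf q\in Q$. Taking $\mathbf q:=\mathbf q_j$ and using (12.5), we obtain

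$$-\|\mathbf p^*\|\le1-\frac j2\quad\text{for all }j\in I.$$

This is impossible, since $I$ is infinite. Thus $may^*\notin\sum_iT_i'0$, and (12.1) is proved. $\square$

We can now answer the question asked in the introduction.

**Theorem 13.** *In either setting (R) or setting (S), let $m\ge2$ and let $D_1,\dots,D_m$ be domains of admissible operators. Then the following are equivalent.*

(a) *$T_1+\dots+T_m$ is maximal monotone whenever each $T_i$ is admissible and $D(T_i)=D_i$.*

(b) *At least one of (0.3) and (0.4) holds.*

*Proof.* Theorem 3 shows that (b) implies (a). Suppose that (a) holds. Then $\bigcap_iD_i\ne\emptyset$, since the operator with empty graph is not maximal monotone. If the intersection has more than one point, then (0.3) holds by Theorem 12.

If the intersection is $\{z\}$, use Corollary 9 to choose admissible $T_i$ with $D(T_i)=D_i$ and $T_iz=N_{D_i}(z)$. The graph of $\sum_iT_i$ is $\{z\}\times\sum_iN_{D_i}(z)$, which is contained in the monotone set $\{z\}\times E^*$. By (a), the two sets are equal, so (0.4) holds. $\square$

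In (S), statement (a) says that the domains meet and that $\partial(g_1+\dots+g_m)=\partial g_1+\dots+\partial g_m$ for all proper convex lower semicontinuous functions $g_i$ with $D(\partial g_i)=D_i$. In (R), the case $m=2$ gives the converse of [13, Theorem 26].

**Corollary 14.** *Let $E$ be reflexive, and let $S_1,S_2$ be maximal monotone operators whose domains have more than one common point. Then the following are equivalent.*

(a) *$S_1,S_2$ satisfy the $\chi$ constraint qualification.*

(b) *$D(S_1)$ and $D(S_2)$ force maximality.*

(c) *Every value of $T_1+T_2$ is norm closed whenever $T_1,T_2$ are maximal monotone and $D(T_i)=D(S_i)$ for $i=1,2$.*

*Proof.* By [14], (a) is equivalent to (0.2). The set $D(S_1)\times D(S_2)-\Delta$ is the inverse image of $D(S_1)-D(S_2)$ under the open linear surjection $(x_1,x_2)\mapsto x_1-x_2$. So (0.2) is equivalent to (0.3). Now (a) implies (b) by Theorem 3, (b) clearly implies (c), and (c) implies (a) by Theorem 12. $\square$

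For two domains, condition (0.4) has a simple geometric meaning: the convex hulls move apart at a linear rate as one leaves the common point.

**Lemma 15.** *Let $D_1,D_2\subset E$ and $z\in D_1\cap D_2$. Then $N_{D_1}(z)+N_{D_2}(z)=E^*$ if and only if there exists $C>0$ such that*

$$\|x_1-z\|\le C\|x_1-x_2\|\quad\text{for all }x_1\in\operatorname{co}D_1\text{ and }x_2\in\operatorname{co}D_2. \tag{15.1}$$

*Proof.* We may suppose that $z=0$. If $x^*=n_1^*+n_2^*$ with $n_i^*\in N_{D_i}(0)$, and $x_i\in\operatorname{co}D_i$, then

$$\langle x_1,x^*\rangle\le\langle x_1-x_2,n_2^*\rangle\le\|n_2^*\|\,\|x_1-x_2\|.$$

Suppose that every $x^*$ has such a decomposition. Then $x_1=x_2$ implies that $x_1=0$, and the remaining vectors $x_1/\|x_1-x_2\|$ form a weakly bounded set. The uniform boundedness theorem gives (15.1).

Conversely, suppose that (15.1) holds, and let $x^*\in E^*$. Let $B$ be the closed ball in $E^*$ with center $0$ and radius $C\|x^*\|$. For all $x_i\in\operatorname{co}D_i$,

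$$\max_{n^*\in B}\,[\langle x_1-x_2,n^*\rangle-\langle x_1,x^*\rangle]\ge0.$$

By the minimax theorem [13, Theorem 14], with the weak\* topology on $B$, a single $n^*\in B$ satisfies $\langle x_1,x^*-n^*\rangle+\langle x_2,n^*\rangle\le0$ for all $x_1,x_2$. Taking $x_2=0$ and then $x_1=0$, we obtain $x^*-n^*\in N_{D_1}(0)$ and $n^*\in N_{D_2}(0)$. $\square$

**Remark 16.** The half-lines $[0,\infty)$ and $(-\infty,0]$ in $\mathbb R$ satisfy (0.4) but not (0.3). So the second alternative in Theorem 13 cannot be omitted. It does not survive the addition of a dummy variable, however. The sets $D_i\times\mathbb R$ never satisfy (0.4), and they satisfy (0.3) exactly when the sets $D_i$ do. Thus, for reflexive $E$, condition (0.3) is necessary and sufficient for the domains $D_1\times\mathbb R,\dots,D_m\times\mathbb R$ to force maximality in $E\times\mathbb R$.

Even equality of the domains does not force maximality. Let $A$ be any unbounded, densely defined, maximal monotone linear operator on a Hilbert space. Then $D(A)-D(A)=D(A)$ is not closed. By Theorem 12, there are two maximal monotone operators, both with domain exactly $D(A)$, whose sum is not maximal monotone.

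**Remark 17.** We end by noting three limits on these results. First, reflexivity cannot simply be dropped from setting (R): Yang [15] has shown that even (0.1) is insufficient for general maximal monotone operators in some nonreflexive spaces; see also Boţ [3]. Second, Theorem 12 makes no claim that the $T_i$ can be taken to be linear when the $S_i$ are linear. Third, the failure of maximality in Theorem 12 takes the form of a value that is not closed. We have not determined which domains force the *closure* of the graph of the sum to be maximal monotone.
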